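\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of Reference Tracking for Switching Affine Systems under Continuity, Adjacency, and Dwell-Time Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Reference Tracking for Switching Affine Systems}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking theorem of Hanke, Liu, and Stursberg for switching affine systems on a partition into sectors. The theorem assumes a continuous closed-loop vector field, a minimum dwell time of the reference, and a controlled state which stays in the region of the reference or in an adjacent one. It concludes asymptotic tracking from matrix inequalities for multiple Lyapunov functions. The original proof distinguishes cases and splits the line segment between the two states at a switching boundary. Here, the derivative of the Lyapunov function is instead written in two ways, whose remainder terms cannot both be positive. The argument uses no auxiliary result and yields an explicit exponential bound. Two hypotheses of the original theorem, periodicity of the reference and convexity of the union of adjacent regions, are not needed.

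\keywords{Switching systems \and reference tracking \and multiple Lyapunov functions \and dwell time.}
\end{abstract}

\section{Introduction}
\label{sec:intro}
Oscillations in biological and technical systems can be modeled by affine dynamics which switch as the state moves around a center point. Steering such a model onto a prescribed oscillation is a tracking problem. Its particular difficulty is that the state and the reference may lie in different regions, so that the tracking error is not governed by the matrix of any single mode.

For continuous piecewise-affine systems, Pavlov et al.\ \cite{pavlov} showed that a common quadratic Lyapunov function of the modes makes all solutions converge to each other, and van de Wouw and Pavlov \cite{wouw} designed tracking controllers on this basis. A contraction theory for continuous piecewise-smooth systems is developed in \cite{bernardo}. Since a common Lyapunov function need not exist, piecewise quadratic functions were introduced for equilibria in \cite{johansson}. According to the account in \cite{HLS}, they were applied to tracking and to state observation, with parallel switching hyperplanes, in \cite{miljkovic}. The work closest to the present one is that of Hanke, Liu, and Stursberg \cite[Theorem~1]{HLS}. It treats periodic references on a partition into sectors and lets the region of the reference select the Lyapunov matrix. Its proof adapts the segment argument known from \cite{pavlov}: the point at which the segment between the two states meets a boundary is constructed, three normalized directions are identified, both parts of the segment are estimated, and their lengths are added. A convexity assumption serves to locate that point.

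The present paper proves this theorem without the segment. Under the same continuity, adjacency, and dwell-time conditions, and the same matrix inequalities, the derivative of the Lyapunov function is shown to be at most the one generated by one of the two active modes. The reason is that an affine function which vanishes on a hyperplane cannot be positive on both sides of it. This elementary fact also underlies the case of two adjacent regions in Ovchinnikov's lemma on piecewise linear functions \cite[Lemma~4.1]{ovchinnikov}, and the opposite signs of a switching function at two states have been used for bimodal observers in \cite{juloski}. The Lyapunov function is the one from \cite{HLS}, and the final count of switching times is the standard dwell-time estimate \cite{hespanha,liberzon}. The contribution is the use of the sign argument in place of the geometric construction. The works above are cited for credit only, and none of their results enters the proof.

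Section~\ref{sec:problem} fixes the setting. The theorem, its proof, and an evaluation of the resulting bound follow in Section~\ref{sec:tracking}, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Description}
\label{sec:problem}
The setting is that of \cite{HLS}. With $h_i(x):=C_ix-d_i$, $0\neq C_i\in\mathbb{R}^{1\times n_x}$, $d_i\in\mathbb{R}$, and indices taken modulo $n_P$, the regions are:
\begin{align}\label{eq:partition}
P_i:=\{x\in\mathbb{R}^{n_x}\mid h_i(x)\ge 0,\ h_{i+1}(x)<0\},\quad i\in\{1,\ldots,n_P\}.
\end{align}
As in \cite[Sect.~3.1]{HLS}, all hyperplanes $h_i=0$ contain a common axis of dimension $n_x-2$, and $P_1,\ldots,P_{n_P}$ are disjoint sectors with nonempty interior which fill the space around the axis in this cyclic order. By the strict inequality in \eqref{eq:partition}, the axis itself belongs to no region. A continuous curve in $\bigcup_i P_i$ can therefore leave $P_i$ only into one of the \emph{adjacent} regions $P_{i-1}$ and $P_{i+1}$.

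The reference $x_r$ and the controlled state $x_c$ obey:
\begin{align}
\dot x_r&=A_ix_r+b_i+Bu_r\quad\text{for } x_r\in P_i,\label{eq:reference}\\
\dot x_c&=A_jx_c+b_j+Bu_c\quad\text{for } x_c\in P_j,\label{eq:plant}
\end{align}
where $u_r$ is piecewise continuous. Trajectories are locally absolutely continuous functions from $[0,\infty)$ to $\bigcup_iP_i$ which satisfy their equation almost everywhere.

\begin{definition}[Asymptotic Tracking]
The state $x_c$ tracks $x_r$ asymptotically if the error $\xi(t):=x_c(t)-x_r(t)$ tends to zero for $t\to\infty$.\hfill$\Box$
\end{definition}

The control law of \cite{wouw,HLS} is:
\begin{align}\label{eq:law}
u_c=u_r+K_jx_c+w_j-(K_ix_r+w_i)\quad\text{for } x_r\in P_i,\ x_c\in P_j.
\end{align}
Let $F_i:=A_i+BK_i$ and $f_i(x):=F_ix+b_i+Bw_i$, the latter defined on all of $\mathbb{R}^{n_x}$. Inserting \eqref{eq:law} into \eqref{eq:plant} and subtracting \eqref{eq:reference} gives:
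\begin{align}\label{eq:error}
\dot\xi=f_j(x_c)-f_i(x_r)\quad\text{for } x_r\in P_i,\ x_c\in P_j.
\end{align}
The \emph{continuity condition} on the closed loop reads, for all $i$:
\begin{align}\label{eq:continuity}
f_{i-1}(x)=f_i(x)\quad\text{whenever } h_i(x)=0.
\end{align}
Requiring this only on the common face of $P_{i-1}$ and $P_i$ is equivalent, since affine maps which agree on a set also agree on its affine hull.

\section{Reference Tracking of Switching Affine Systems}
\label{sec:tracking}
\subsection{Guaranteed Convergence by a Sign Argument}
Of the three assumptions in \cite{HLS}, the first two are retained.

\begin{assumption}\label{as:dwell}
The reference has a minimum dwell time $T_{min}>0$. That is, there are times $0=t_0<t_1<\ldots$, with $t_{k+1}-t_k\ge T_{min}$ for $k\ge1$, such that $x_r$ stays in one region during each phase $(t_k,t_{k+1})$. If there are finitely many $t_k$, the last phase is unbounded.
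\end{assumption}

\begin{assumption}\label{as:adjacent}
For all $t\ge0$, $x_r(t)\in P_i$ implies $x_c(t)\in P_{i-1}\cup P_i\cup P_{i+1}$.
\end{assumption}

Here, as in \cite{HLS}, Assumption~\ref{as:adjacent} is a hypothesis on the controlled trajectory, and the initial state is arbitrary subject to it. Theorem~1 of \cite{HLS} assumes in addition that $x_r$ is periodic, that the union of any two adjacent regions is convex, and that \eqref{eq:c1} below is strict. It is thus contained in the following statement.

\begin{theorem}\label{thm:main}
Let $x_r$ and $x_c$ be trajectories of \eqref{eq:reference}--\eqref{eq:law}, and let the continuity condition \eqref{eq:continuity} and Assumptions~\ref{as:dwell} and~\ref{as:adjacent} hold. Suppose that scalars $\rho,\sigma>0$ and symmetric matrices $Q_1,\ldots,Q_{n_P}\succ0$ satisfy, for all $i$:
\begin{align}
&F_l^TQ_i+Q_iF_l\preceq-\sigma Q_i, && l\in\{i-1,i,i+1\},\label{eq:c1}\\
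&Q_l\preceq\rho\,Q_i, && l\in\{i-1,i+1\},\label{eq:c2}\\
&\rho\,e^{-\sigma T_{min}}<1.\label{eq:c3}
\end{align}
Then $x_c$ tracks $x_r$ asymptotically. More precisely, for all $t\ge0$:
\begin{align}\label{eq:bound}
\|\xi(t)\|\le\kappa\,e^{-\lambda t/2}\,\|\xi(0)\|,\qquad
\lambda:=\sigma-\frac{\ln\rho}{T_{min}}>0,\quad \kappa:=\sqrt{\rho\,\overline q/\underline q},
\end{align}
where $\underline q$ and $\overline q$ are the smallest and the largest of all eigenvalues of the $Q_i$.\hfill$\Box$
\end{theorem}

\begin{proof}
On $[t_k,t_{k+1})$, let $V:=\xi^TQ_i\xi$, where $P_i$ is the region of the reference during that phase. Fix a time within the phase at which \eqref{eq:error} holds, let $x_c\in P_j$, and define the scalar affine function $g(x):=2\xi^TQ_i\,(f_j(x)-f_i(x))$. Adding and subtracting either $f_i(x_c)$ or $f_j(x_r)$ in \eqref{eq:error} yields:
\begin{align}\label{eq:two}
\dot V\;=\;2\xi^TQ_iF_i\,\xi+g(x_c)\;=\;2\xi^TQ_iF_j\,\xi+g(x_r).
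\end{align}
By Assumption~\ref{as:adjacent} and \eqref{eq:c1}, both quadratic terms are at most $-\sigma V$. The remainders $g(x_c)$ and $g(x_r)$ are not both positive. Indeed, $g=0$ if $j=i$. Otherwise $\{i,j\}=\{m-1,m\}$ for some $m$, so $g$ is a multiple of $h_m$ by \eqref{eq:continuity}, while $h_m(x_c)\,h_m(x_r)\le0$ by \eqref{eq:partition}. Hence $\dot V\le-\sigma V$ almost everywhere.

Thus $e^{\sigma t}V$ does not increase within a phase. At each of $t_1,t_2,\ldots$ it grows at most by the factor $\rho$, due to \eqref{eq:c2}, and $\rho\ge1$ since $Q_i\preceq\rho\,Q_{i+1}\preceq\rho^2Q_i$. By Assumption~\ref{as:dwell}, at most $1+t/T_{min}$ of these times lie in $(0,t]$. Therefore:
\begin{align*}
\underline q\,\|\xi(t)\|^2\le V(t)\le\rho^{\,1+t/T_{min}}\,e^{-\sigma t}\,V(0)\le\rho\,\overline q\,e^{-\lambda t}\,\|\xi(0)\|^2,
\end{align*}
and $\lambda>0$ is condition \eqref{eq:c3}.\hfill$\Box$
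\end{proof}

\begin{remark}
The identity \eqref{eq:two} evaluates the vector fields only at $x_c$ and $x_r$, so it is irrelevant which regions lie between these points. For this reason the convexity assumption of \cite{HLS} does not appear, and two adjacent sectors may together span an angle larger than $\pi$. In \cite{HLS}, convexity is restored for such partitions by inserting further boundaries. Theorem~\ref{thm:main} avoids this refinement, which can shorten the dwell time and make Assumption~\ref{as:adjacent} harder to meet.\hfill$\Box$
\end{remark}

\begin{remark}
If $x_r$ is periodic and the other hypotheses of Theorem~\ref{thm:main} hold, then Assumption~\ref{as:adjacent} is automatically satisfied for small initial errors. The orbit of $x_r$ is compact and avoids the axis, so its intersection with the closure of $P_i$ is a compact subset of the interior of $P_{i-1}\cup P_i\cup P_{i+1}$. Hence there is a $\delta>0$ such that the implication in Assumption~\ref{as:adjacent} holds whenever $\|\xi(t)\|<\delta$. Let $\kappa\|\xi(0)\|<\delta$, and note that $\kappa\ge1$. If there were a first time $t^*$ with $\|\xi(t^*)\|=\delta$, the proof above would give \eqref{eq:bound} on $[0,t^*)$. By continuity, $\|\xi(t^*)\|\le\kappa\|\xi(0)\|<\delta$ would follow, a contradiction.\hfill$\Box$
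\end{remark}

\subsection{Numerical Example for the Error Bound}
For a planar system with six sectors, \cite[Sect.~4.2]{HLS} reports a controller which satisfies \eqref{eq:continuity} and \eqref{eq:c1}--\eqref{eq:c3} with $\rho=1.1154$, $\sigma=12.8307$, and $T_{min}=0.0098$. These data are taken as reported and are not re-verified here. The eigenvalues of the six matrices $Q_i$ listed there lie in $[7.8,\,21.2]$, so that $\kappa<1.75$ and $\lambda>1.68$. Along every trajectory for which Assumption~\ref{as:adjacent} holds, \eqref{eq:bound} then gives:
\begin{align*}
\|x_c(t)-x_r(t)\|\le1.75\,e^{-0.84\,t}\,\|x_c(0)-x_r(0)\|.
\end{align*}

\section{Conclusion}
\label{sec:conclusion}
The tracking theorem of \cite{HLS} has been derived from the two-way identity \eqref{eq:two}, one comparison of signs, and a count of the switching times. Under the continuity, adjacency, and dwell-time conditions, the matrix inequalities give exponential convergence, and neither a periodic reference nor convex unions of regions are required. The sign comparison relies on the two active modes agreeing on one hyperplane which separates the two states. Larger index differences between $x_c$ and $x_r$, which are discussed in a remark after the theorem in \cite{HLS}, have not been treated here.

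\end{document}
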